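\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remm}{Remark}

\begin{document}
\title{How Heavy a Noise Tail Can SPICE Withstand?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each sample has its own noise variance, the SPICE method is a
LAD-Lasso, which suggests that it is robust to heavy-tailed noise. We
determine how robust it is. For $N$ samples and a dictionary of $N^\gamma$
atoms with independent phases, $\gamma>1$, SPICE is consistent if and only
if $x\,\PP(|\eps|>x)\to0$. This is the condition for the weak law of large
numbers. Thus, in spite of its $\ell_1$ loss, SPICE tolerates exactly the
tails that the sample mean tolerates, and Cauchy noise defeats it. The
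criterion follows from two-sided error bounds valid for every noise law.
These also show by how much the weights of SPICE must be raised for heavier
tails. For randomly sampled Fourier grids the condition remains necessary,
and a slightly stronger one gives consistency in mean absolute error. The
equal-variance version already fails at tail index two.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{mpulsive} noise is a common obstacle in spectral line
estimation. The usual protection is to replace the squared residuals in the
fitting criterion by their absolute values.

SPICE~\cite{SBL} is a covariance fitting method for sparse estimation that
has no tuning parameter. Rojas, Katselis and Hjalmarsson~\cite{RKH} showed
that it is equivalent to a LAD-Lasso if the noise variances may differ, and
to a Lasso with an unsquared Euclidean loss if they are tied. They suggested
that the first version might therefore be robust to heavy tails. A LAD-Lasso
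can indeed cope with Cauchy noise. L.~Wang~\cite{LWang} proved this for $N$
samples, $K$ atoms and a penalty of order $\sqrt{N\log K}$. However, the
covariance fit also dictates the penalty, and sets it to $\sqrt N$. With so
small a penalty the noise is not screened out, and that theory does not
apply.

In this paper we ask which noise laws this particular penalty can withstand.
For dictionaries with independent phases the answer is a single condition,
$x\,\PP(|\eps|>x)\to0$. The mechanism is roughly as follows. With
$L=\log(K/N)$, SPICE can set aside at most about $N/L$ samples as outliers.
It explains the remaining noise by spurious lines, whose total power is the
clipped noise variance divided by $L$. For Cauchy noise the clipped variance
is itself of order $L$.

The closest earlier results concern minimum $\ell_1$ norm interpolation.
Chinot, L\"offler and van de Geer~\cite{CLG} bound its squared error by the
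empirical noise variance, which diverges for the laws of interest here.
G.~Wang, Donhauser and Yang~\cite{WDY} obtained the sharp rate $\sigma^2/L$
for Gaussian dictionaries and Gaussian noise; see also \cite{KP}, and
\cite{BS} for sub-Gaussian designs where this rate fails. We borrow from
\cite{WDY} the observation that the optimal cost must be known to relative
accuracy $1/L$. Regularized LAD under Cauchy noise is analyzed in \cite{TAH}
for Gaussian dictionaries with $K/N$ fixed. To our knowledge, no earlier work
characterizes the admissible noise tails for any of these estimators at a
penalty below the noise-screening level.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:analysis}
derives the error bounds for both versions of SPICE, and
Section~\ref{sec:example} specializes them to Student noise.
Section~\ref{sec:conclusion} concludes. The lemmas are proved in the
appendices.

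\emph{Notation:} $^T$ and $^H$ denote transpose and conjugate transpose,
$j^2=-1$, and $x_+=\max(x,0)$. A \emph{Steinhaus vector} has independent
entries uniform on the unit circle. The letters $c,C$ denote positive
constants independent of $N$, and $N$ is taken large. ``W.h.p.'' means with
probability tending to one. We write $U\le O_P(V)$ if for each $\delta>0$
there is $C$ with $\PP(U\le CV)\ge1-\delta$ for large $N$, and use $o_P$
similarly. If such a bound involves a free vector or a choice of minimizer,
it holds for all choices simultaneously.

\section{Problem Formulation and SPICE Method}\label{sec:problem}
We observe
\[
y=As+(\eps_1,\dots,\eps_N)^T,\qquad
A=[a_1\;\cdots\;a_K]\in\mathbb C^{N\times K},\qquad |A_{nk}|=1 .
\]
The $\eps_n$ are independent copies of a fixed circularly symmetric variable
$\eps$ that is not almost surely zero, and they are independent of $A$. No
moments are assumed. Throughout,
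\[
L:=\log(K/N)\to\infty,\qquad L\le N^{1/10},
\]
and $s$ is deterministic, has at most $N$ nonzero entries, and satisfies
$\|s\|_1\le\sqrt N L^{-3/2}$. Any fixed collection of spectral lines
qualifies. We consider two dictionaries.
\begin{itemize}
\item[(P)] \emph{Independent phases.} The $a_k$ are independent Steinhaus
vectors. By Weyl's equidistribution theorem, this is the limit as
$T\to\infty$ of $A_{nk}=e^{j\omega_kt_n}$, for rationally independent
$\omega_k$ and independent times $t_n$ uniform on $[0,T]$.
\item[(G)] \emph{Fourier grid.} $A_{nk}=e^{j\omega_kt_n}$, with the same
random times and $\omega_k=2\pi\nu_k/T$ for distinct integers
$\nu_k\in[1,K^3]$. The equispaced grid is $\nu_k=k$.
\end{itemize}

SPICE minimizes $\|R^{-1/2}(yy^H-R)\|_F^2$ over
$R=\sum_kp_ka_ka_k^H+\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ with
$p_k,\sigma_n\ge0$. By the equivalence of \cite{RKH}, in the scale-invariant
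form of \cite[Section~III]{SZL}, the amplitude estimates
$\hat s_k=p_ka_k^HR^{-1}y$ solve
\begin{equation}\label{eq:lad}
\min_x\ \|y-Ax\|_1+\lambda\sqrt N\,\|x\|_1
\end{equation}
with $\lambda=1$. We allow $1\le\lambda=o(\sqrt L)$ in order to see the
effect of larger weights. If $\sigma_1=\dots=\sigma_N$ is imposed, the
problem becomes
\begin{equation}\label{eq:sqrt}
\min_x\ \sqrt N\,\|y-Ax\|_2+\sqrt N\,\|x\|_1 .
\end{equation}
We study the minimizers of these problems, and call the method
\emph{consistent} if the largest value of $\|\hat s-s\|_2$ over its
minimizers tends to zero in probability.

\begin{remm}\label{rem:basic}
Call a minimizer \emph{basic} if it has at most $2N$ nonzero entries. Basic
minimizers always exist. Indeed, a larger support admits a nontrivial real
relation $\sum_kc_kx_ka_k=0$. Along $x_k(1+tc_k)$ the cost is affine in $t$,
hence constant, until an entry vanishes.

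Under (P), almost surely every minimizer of \eqref{eq:lad} is basic. By
duality, its support lies in $\{k:|v^Ha_k|=\sqrt N\}$ for some $v$ with
$\|v\|_\infty\le1$. For each such $v$, the equation $|v^Ha|=\sqrt N$ defines
a proper algebraic subset of the $N$-torus. The $(2N+1)$-tuples of columns
satisfying it for a common $v$ thus form a semialgebraic set of dimension at
most $2N+(2N+1)(N-1)<(2N+1)N$, which has measure zero.
\end{remm}

\section{Analysis of SPICE}\label{sec:analysis}
We first bound the optimal cost of \eqref{eq:lad}, which gives a lower bound
on the error for both dictionaries. We then derive upper bounds for each
dictionary, and finally turn to \eqref{eq:sqrt}.

\subsection{Different variances: the clipping level}
Write $\eps_n=\rho_n\zeta_n$, with $\rho_n\ge0$ and $\zeta$ a Steinhaus
vector independent of $\rho$. Let $B=\operatorname{diag}(\bar\zeta)A$. This
matrix is independent of $\rho$, so vectors built from $\rho$ may be treated
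as deterministic. Its columns $b_k$ are Steinhaus vectors. They are
independent under (P). They are pairwise independent under (G), since
$\bar\zeta_n$ and $e^{j(\omega_k-\omega_l)t_n}$ are independent and uniform
for $k\ne l$. Put
\[
J(h):=\lambda^{-1}\|\rho-Bh\|_1+\sqrt N\|h\|_1,\qquad \hat h:=\hat s-s .
\]
The triangle inequality gives
\begin{equation}\label{eq:near}
J(\hat h)\le\min J+2\sqrt N\|s\|_1\le\min J+2NL^{-3/2}.
\end{equation}
For every $v\in[0,1/\lambda]^N$ and every $h$ we also have
\begin{equation}\label{eq:gap}
J(h)-v^T\rho\ \ge\ \sum_n(\lambda^{-1}-v_n)\,|\rho_n-(Bh)_n|
+\sqrt N\|h\|_1-\Real v^TBh .
\end{equation}

We will use \eqref{eq:gap} with clipped versions of the noise. For
$L/2\le\ell\le CL$, define the \emph{clipping level} $\theta(\ell)$ and the
vector $u^\ell$ by
\begin{equation}\label{eq:theta}
\E\min\Big\{\frac{|\eps|^2}{\theta(\ell)^2},\frac1{\lambda^2}\Big\}
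=\frac1\ell,\qquad
u^\ell_n:=\min\Big\{\frac{\rho_n}{\theta(\ell)},\frac1\lambda\Big\}.
\end{equation}
This is a scale equation of Huber's type~\cite{Huber}. Since
$\ell/\lambda^2\to\infty$, it has a unique solution, which increases with
$\ell$ and satisfies $\theta(\ell)/\lambda\to\infty$. Hence
$\theta(\ell)^2/\ell=\E\min\{|\eps|^2,\theta(\ell)^2/\lambda^2\}\ge c$.
Moreover, $\|u^\ell\|_2^2$ has mean $N/\ell$ and variance at most $N/\ell$.
Thus
\begin{equation}\label{eq:unorm}
\theta(\ell)\ge c\sqrt L,\qquad \|u^\ell\|_2^2=N/\ell+o_P(N/L^2).
\end{equation}
Since $u^\ell_n$ maximizes $\rho_nt-\theta(\ell)t^2/2$ on $[0,1/\lambda]$,
every complex $v$ with $\|v\|_\infty\le1/\lambda$ satisfies
\begin{equation}\label{eq:quad}
\Real v^H\rho\le\rho^Tu^\ell
+\tfrac12\theta(\ell)\big(\|v\|_2^2-\|u^\ell\|_2^2\big).
\end{equation}

The following tail bounds are proved in Appendix~\ref{app:tools}.

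\begin{lem}\label{lem:tail}
Let $b$ be a Steinhaus vector and $v\in\mathbb C^N$.
(a) $\PP(|v^Hb|>t\|v\|_2)\le397e^{-t^2}$ for all $t>0$.
(b) If $\|v\|_\infty\le1$, $\|v\|_2^2\ge N/L$ and $1\le t^2\le2L$, this
probability is at least $ce^{-t^2}$.
\end{lem}

Suppose that $v$ is real, $\|v\|_2^2\le\beta^2N/L$, and put
$z_k=v^Tb_k/\sqrt N$. Part (a) gives
$\PP(|z_k|>\beta+x)\le397e^{-L-2Lx/\beta}$. Integrating, and then applying
the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:excess}
\E\sum_k(|z_k|-\beta)_+^2\le\frac{C\beta^2N}{L^2},\qquad
|v^TBh|\le\beta\sqrt N\|h\|_1+O_P\Big(\frac{\beta N}L\Big)\|h\|_2 .
\end{equation}

We also need the sampling lemma of random convex programming
\cite{Clarkson,CC}, whose short proof is recalled in
Appendix~\ref{app:tools}. Let $p(v):=\PP(|v^Hb|>\sqrt N)$ for deterministic
$v$.

\begin{lem}\label{lem:sample}
Let $U\subset\mathbb C^N$ be compact and convex with $0\in U$, let
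$w\in\mathbb C^N$, and let $b_1,\dots,b_M$ be independent Steinhaus vectors.
Let $\hat v$ be the maximizer of least Euclidean norm of $\Real v^Hw$ over
$\{v\in U:\max_k|v^Hb_k|\le\sqrt N\}$. Then $\E\,p(\hat v)\le2N/(M+1)$.
\end{lem}

Under (P), apply this with $w=\rho$ and $U=\{\|v\|_\infty\le1/\lambda\}$. By
duality $\min J=\Real\hat v^H\rho$, and the lemma gives
$\E\,p(\hat v)\le2e^{-L}$. If $\|\hat v\|_2^2\ge N/(L-x)$ for a fixed $x>0$,
then $p(\hat v)\ge ce^{x-L}$ by Lemma~\ref{lem:tail}(b). By Markov's
inequality this has probability at most $Ce^{-x}$. Therefore
$\|\hat v\|_2^2\le N/L+O_P(N/L^2)$. Together with \eqref{eq:near},
\eqref{eq:unorm} and \eqref{eq:quad}, this yields
\begin{equation}\label{eq:cost}
J(\hat h)-\rho^Tu^\ell\le
\frac{\theta(\ell)N}2\Big(\frac1L-\frac1\ell\Big)
+O_P\Big(\frac{\Lambda\,\theta(\ell)N}{L^2}\Big)
\end{equation}
with $\Lambda=1$. Appendix~\ref{app:cost} shows that under (G), for
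$\lambda=1$, the same bound holds with $\Lambda=\log L$.

Now take $\ell=L/2$ and $v=u^\ell$. From \eqref{eq:gap}, \eqref{eq:cost} and
\eqref{eq:excess} with $\beta=2$,
\[
(1-o_P(1))\frac{\theta(L/2)N}{2L}
\le\Real v^TB\hat h-\sqrt N\|\hat h\|_1
\le\sqrt N\|\hat h\|_1+o_P(N)\|\hat h\|_2 .
\]
For a basic minimizer, $\hat h$ has at most $3N$ nonzero entries, so
$\|\hat h\|_1\le\sqrt{3N}\|\hat h\|_2$. As $2\sqrt3<4$, w.h.p.\ all basic
minimizers satisfy
\begin{equation}\label{eq:lower}
\|\hat s-s\|_2\ge\frac{\theta(L/2)}{4L}.
\end{equation}

\subsection{Different variances: independent phases}
For the upper bound we begin with the $\ell_1$ norm. Take $\ell=2L$ and
$v=u^\ell$ in \eqref{eq:gap} and \eqref{eq:cost}, and use \eqref{eq:excess}
with $\beta=3/4$. This gives
\begin{equation}\label{eq:l1}
\frac{\|\hat h\|_1}{\sqrt N}\le
O_P\Big(\frac{\theta(2L)}L\Big)+o_P(1)\|\hat h\|_2 .
\end{equation}
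It remains to show that $\hat h$ is spread out. The difficulty is that the
columns used by $\hat h$ are selected for their correlation with the noise.
We get around it by pairing samples of nearly equal noise magnitude.
Exchanging two paired entries within one column leaves that correlation
essentially unchanged, and so provides independent random signs after the
selection. The outcome is the next lemma, proved in Appendix~\ref{app:flat}.

\begin{lem}\label{lem:flat}
Assume (P). Let $v\in\mathbb R^N$ satisfy $\|v\|_2^2\le N/L$ and
$v_{n_i}=v_{n_i'}$ on $m=\lfloor N/3\rfloor$ disjoint pairs $\{n_i,n_i'\}$.
Put $D_{ik}=B_{n_ik}-B_{n_i'k}$ and
\[
\Gamma(h)=\frac{\|Dh\|_1}{2\lambda}+\sqrt N\|h\|_1-\Real v^TBh .
\]
Then, simultaneously for all $h$ and with constants independent of $v$,
\[
\|h\|_2\le O_P\Big(\frac{\|h\|_1}{\sqrt N}+\frac LN\,\Gamma(h)_+\Big).
\]
\end{lem}

Let $u=u^{L+1}$ and $\tau=\theta(L+1)$. W.h.p.\ $\|u\|_2^2\le N/L$, so at
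most $4\lambda^2N/L=o(N)$ entries of $u$ exceed $1/(2\lambda)$. Sort the $2m$
smallest entries and pair consecutive ones. Define $v$ from $u$ by lowering
each pair to its smaller value. On these entries
$\rho_n=\tau u_n\le\tau/2$, so telescoping gives
\[
\sum_i|\rho_{n_i}-\rho_{n_i'}|\le\tau/2,\qquad \rho^T(u-v)\le\tau/4 .
\]
Each $|(Dh)_i|$ is at most $|\rho_{n_i}-\rho_{n_i'}|$ plus the moduli of the
two residuals. Hence \eqref{eq:gap} and \eqref{eq:cost} imply
\[
\Gamma(\hat h)\le J(\hat h)-\rho^Tu+\tau\le O_P(\tau N/L^2).
\]
Lemma~\ref{lem:flat} and \eqref{eq:l1} now give
$\|\hat h\|_2\le O_P(\theta(2L)/L)$.

Finally we express these bounds in terms of tails. Let $\lambda=1$ and
$K=\lfloor N^\gamma\rfloor$, and put $\psi(x)=\E\min\{|\eps|^2/x^2,1\}$. Then
$\theta(\ell)/\ell=\theta(\ell)\psi(\theta(\ell))$, and
\begin{equation}\label{eq:psi}
x\psi(x)=\frac2x\int_0^xt\,\PP(|\eps|>t)\,dt\ \ge\ x\,\PP(|\eps|>x).
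\end{equation}
If $x\,\PP(|\eps|>x)\to0$, then $x\psi(x)\to0$, so $\theta(2L)/L\to0$.
Conversely, write $L=L_N$ and suppose that $\theta(L_N/2)/L_N\to0$. For any
$\delta>0$ we eventually have $\psi(\delta L_N)\le2/L_N$. It follows that
$x\psi(x)\le2\delta L_{N+1}/L_N$ on $[\delta L_N,\delta L_{N+1}]$. Since
$L_{N+1}/L_N\to1$, we get $x\psi(x)\to0$, and \eqref{eq:psi} gives
$x\,\PP(|\eps|>x)\to0$. With Remark~\ref{rem:basic}, we have proved our main
result.

\begin{thm}\label{thm:main}
Assume (P) and $1\le\lambda=o(\sqrt L)$. For every noise law, all minimizers
of \eqref{eq:lad} satisfy
\[
\frac{\theta(L/2)}{4L}\ \le\ \|\hat s-s\|_2\ \le\
O_P\Big(\frac{\theta(2L)}L\Big),
\]
the first inequality holding w.h.p. If $K=\lfloor N^\gamma\rfloor$ with
$\gamma>1$, then SPICE with different variances ($\lambda=1$) is consistent
if and only if
\begin{equation}\label{eq:feller}
x\,\PP(|\eps|>x)\to0\qquad(x\to\infty).
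\end{equation}
\end{thm}

\begin{remm}
For symmetric noise, \eqref{eq:feller} is necessary and sufficient for
$N^{-1}\sum_n\eps_n\to0$ in probability \cite[Section~VII.7]{Feller}. In
terms of admissible tails, SPICE therefore behaves like the sample mean and
not like the sample median.
\end{remm}

\begin{remm}
The quantity $\|\hat s-s\|_2^2$ is the mean square error of the
reconstructed signal, and includes the power of all spurious lines. The
lower bound does not prevent strong lines from appearing as peaks of
$\hat s$.
\end{remm}

\subsection{Different variances: Fourier grids}
Now assume (G), $\lambda=1$ and $K=\lfloor N^\gamma\rfloor$ with $\gamma>1$,
so that $\log K\le CL$. Entries of a column can no longer be exchanged.
Instead, we use the samples with very small noise as a validation set. Write
\[
f_h(t)=\sum_kh_ke^{j\omega_kt},\qquad
\|f_h\|_{L^1}=\frac1T\int_0^T|f_h(t)|\,dt,
\]
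so that $f_{\hat h}$ is the error of the reconstructed signal. Suppose that
\begin{equation}\label{eq:gridcond}
x\sqrt{\log x}\;\PP(|\eps|>x)\to0,\qquad
\PP(|\eps|\le\delta)>0\ \text{ for all }\delta>0 .
\end{equation}
By \eqref{eq:unorm} and \eqref{eq:psi}, $\theta(\ell)=o(L/\sqrt{\log L})$ for
$L/2\le\ell\le CL$. For $v=u^{9\log K}$, Lemma~\ref{lem:tail}(a) and a union
bound give $\max_k|v^Tb_k|\le\sqrt N/2$ w.h.p. Then \eqref{eq:gap} and
\eqref{eq:cost} show that w.h.p.\ $\hat h$ lies in
$\mathcal H:=\{h:\|h\|_1\le\sqrt N\}$.

We need two more tools. The first is a form of the symmetrization and
contraction principles~\cite{Maurer}, see Appendix~\ref{app:tools}. The
second is proved in Appendix~\ref{app:dual}.

\begin{lem}\label{lem:sym}
Let $X_i$ be finitely many independent bounded random linear functionals,
let $F$ be a bounded function on a bounded set of vectors $h$, and let
$\zeta'$ be an independent Steinhaus vector. For $\eta\ge0$,
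\[
\E\sup_h\Big[F(h)+\eta\sum_i\big(\E|X_i(h)|-|X_i(h)|\big)\Big]
\le\E\sup_h\Big[F(h)+\pi\eta\Real\sum_i\zeta_i'X_i(h)\Big].
\]
\end{lem}

\begin{lem}\label{lem:dual}
In the present setting, let $v\in[0,1]^N$ satisfy
$\|v\|_2^2\le N/(L+12\log L)$. With probability at least $1-CL^{-4}$,
\[
|v^TBh|\le\sqrt N\|h\|_1+NL^{-3}\|f_h\|_{L^1}\quad\text{for all }h .
\]
\end{lem}

Fix $\delta\in(0,1]$, and set
\[
\ell=L+24\log L,\quad \tau=\theta(\ell),\quad \eta=\delta/\tau,\quad
q=\Big\lceil\frac{N\log L}{\eta^2L^2}\Big\rceil .
\]
Then $\eta\to0$, $q=o(N)$, and $\delta\eta q\sim\tau N(\log L)/L^2$. By
\eqref{eq:gridcond}, w.h.p.\ there is a set $Q$ of $q$ indices with
$\rho_n\le\delta$, and we choose it as a function of $\rho$. Let $w$ equal
$u^\ell$ off $Q$ and zero on $Q$, and put
$F(h)=\Real w^TBh-\sqrt N\|h\|_1$. We have
$\rho^T(u^\ell-w)\le\delta\eta q$, and
$|\rho_n-(Bh)_n|\ge\eta(|f_h(t_n)|-\delta)$ on $Q$. Thus \eqref{eq:gap} with
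$v=w$ and \eqref{eq:cost} give
\begin{equation}\label{eq:quiet}
\eta\sum_{n\in Q}|f_{\hat h}(t_n)|-F(\hat h)\le O_P(\delta\eta q),
\end{equation}
with constants independent of $\delta$.

To pass from these samples to the whole interval, consider the nonnegative
variable
\[
S=\sup_{h\in\mathcal H}\Big[F(h)+\frac{\eta q}2\|f_h\|_{L^1}
-\eta\sum_{n\in Q}|f_h(t_n)|\Big].
\]
The function $F$ does not involve the rows in $Q$. We apply
Lemma~\ref{lem:sym} to those rows, with $X_n(h)=(Bh)_n$, for which
$\E|X_n(h)|=\|f_h\|_{L^1}$. Multiplying a row by $\zeta'_n$ does not change
its law, so, conditionally on $\rho$,
\[
\E S\le\E\sup_{h\in\mathcal H}\Big[\Real v^TBh-\sqrt N\|h\|_1
-\frac{\eta q}2\|f_h\|_{L^1}\Big],\qquad v:=w+\pi\eta1_Q .
\]
By \eqref{eq:unorm} and $24-\pi^2>12$, the vector $v$ w.h.p.\ meets the
hypothesis of Lemma~\ref{lem:dual}. Also $\eta q/2\ge NL^{-3}$. The last
supremum is therefore zero outside an event of probability $CL^{-4}$. It
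never exceeds $\sqrt N\max_k|v^Tb_k|$, whose second moment is at most
$CN\|v\|_2^2\log K\le CN^2$. By the Cauchy--Schwarz inequality,
$\E S\le CN/L^2=o(\delta\eta q)$. Combining this with \eqref{eq:quiet} gives
$\|f_{\hat h}\|_{L^1}\le O_P(\delta)$, and $\delta$ was arbitrary.

If the differences $\nu_k-\nu_l$, $k\ne l$, are all distinct, then
$\|f_h\|_{L^4}^4\le2\|h\|_2^4$. H\"older's inequality then gives
$\|h\|_2\le\sqrt2\|f_h\|_{L^1}$. Recalling \eqref{eq:lower}, we have the
following.

\begin{thm}\label{thm:grid}
Assume (G), $\lambda=1$ and $K=\lfloor N^\gamma\rfloor$ with $\gamma>1$.
\begin{itemize}
\item[(a)] W.h.p.\ all basic minimizers satisfy \eqref{eq:lower}. Hence
\eqref{eq:feller} is necessary for consistency.
\item[(b)] Under \eqref{eq:gridcond}, $\|f_{\hat s}-f_s\|_{L^1}\to0$ in
probability, uniformly over the minimizers. If in addition the differences
of the $\nu_k$ are distinct, SPICE is consistent.
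\end{itemize}
\end{thm}

\begin{remm}
Theorem~\ref{thm:grid} falls short of a characterization in two respects.
The tail conditions in (a) and (b) differ by a factor $\sqrt{\log x}$. Also,
on the equispaced grid, (a) concerns the mean square error while (b) concerns
the mean absolute error.
\end{remm}

\subsection{Equal variances}
We return to (P), with $K=\lfloor N^\gamma\rfloor$. The dual of
\eqref{eq:sqrt} maximizes $\Real v^Hy$ subject to $\|v\|_2\le\sqrt N$ and
$|v^Ha_k|\le\sqrt N$ for all $k$. Condition on the noise and on the columns
in the support of $s$, and include their constraints in $U$.
Lemma~\ref{lem:sample} gives $\E\,p(\hat v)\le2N/(K-N)\to0$.

Suppose that $\|v\|_2=\sqrt N$ and that $v$ has at least two nonzero entries.
Then $Z=|v^Hb|^2-N$ is a nonzero centered chaos of order two. By
hypercontractivity \cite[Chapter~3]{dlPG}, $\E Z^4\le C(\E Z^2)^2$. H\"older's
inequality and $\E|Z|=2\E Z_+$ then give
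\[
p(v)=\PP(Z>0)\ge\frac{(\E Z^2)^2}{4\,\E Z^4}\ge c .
\]
So w.h.p.\ either $\|\hat v\|_2<\sqrt N$ or $\hat v$ has a single nonzero
entry. The residual $r$ of any minimizer satisfies
$\Real\hat v^Hr=\sqrt N\|r\|_2$, and hence has at most one nonzero entry.

Let $v_n=\min\{\rho_n,N^{1/4}\}$ and $V_N=\E\min\{|\eps|^2,\sqrt N\}$. Let
$v^{(n)}$ be $v$ with its $n$th entry set to zero. By Chebyshev's inequality
and Lemma~\ref{lem:tail}(a), w.h.p.\ we have, for all $n$ and $k$,
\[
\|v^{(n)}\|_2^2\ge NV_N/2,\qquad
|b_k^Tv^{(n)}|\le2\sqrt{\log K}\,\|v^{(n)}\|_2 .
\]
Choose $n$ so that the residual vanishes off $n$. Then
\[
\|v^{(n)}\|_2^2\le\rho^Tv^{(n)}=(B\hat h)^Tv^{(n)}
\le2\sqrt{\log K}\,\|v^{(n)}\|_2\|\hat h\|_1 .
\]
Since $V_N\ge c\log N$ whenever $\liminf x^2\,\PP(|\eps|>x)>0$, we obtain the
following.

\begin{thm}\label{thm:equal}
Assume (P) and $K=\lfloor N^\gamma\rfloor$ with $\gamma>1$. W.h.p.\ every
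minimizer of \eqref{eq:sqrt} fits at least $N-1$ samples exactly, and every
basic minimizer satisfies
\[
\|\hat s-s\|_2^2\ge\frac{\E\min\{|\eps|^2,\sqrt N\}}{24\log K}.
\]
In particular, SPICE with equal variances is inconsistent if
$\liminf_{x\to\infty}x^2\,\PP(|\eps|>x)>0$.
\end{thm}

\section{An Example}\label{sec:example}
Consider circular Student noise, for which
$\PP(|\eps|>x)=(1+x^2)^{-\alpha/2}$. The case $\alpha=1$ is the isotropic
Cauchy law. Under (P), with $K=\lfloor N^\gamma\rfloor$,
Theorems~\ref{thm:main} and \ref{thm:equal} give the following orders for
$\|\hat s-s\|_2$.
\begin{center}
\begin{tabular}{c|c|c}
tail index & different variances & equal variances (basic minimizers)\\ \hline
$\alpha=2$ & $\sqrt{\log\log N/\log N}\to0$ & at least a constant\\
$1<\alpha<2$ & $(\log N)^{1/\alpha-1}\to0$ & at least a positive power of $N$\\
$\alpha=1$ & constant & at least a positive power of $N$\\
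$0<\alpha<1$ & $(\log N)^{1/\alpha-1}\to\infty$ & at least a positive power of $N$
\end{tabular}
\end{center}
For $1<\alpha\le2$, freeing the variances thus turns an inconsistent method
into a consistent one, although the noise is identically distributed.

Theorem~\ref{thm:main} also tells how to repair SPICE when $\alpha\le1$. For
$\alpha<2$, equation \eqref{eq:theta} gives
$\theta(\ell)\asymp\lambda(\ell/\lambda^2)^{1/\alpha}$. The error of
\eqref{eq:lad} is therefore of exact order
\[
\lambda^{1-2/\alpha}L^{1/\alpha-1}.
\]
In the range $1\le\lambda=o(\sqrt L)$, consistency holds if and only if
$\lambda/L^{(1-\alpha)/(2-\alpha)}\to\infty$. For Cauchy noise the error is of
order $1/\lambda$, so weights that diverge arbitrarily slowly suffice, and no
fixed weight does.

\section{Conclusion}\label{sec:conclusion}
The robustness of SPICE is limited by the penalty that its covariance fit
implies. For independent phases, the error is governed by the clipping level
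\eqref{eq:theta}, and consistency is equivalent to the weak law of large
numbers for the noise. Two questions remain open. One is whether
\eqref{eq:feller} also suffices for mean square consistency on the equispaced
grid. The other is whether reweighted versions of SPICE~\cite{SZL} can handle
Cauchy noise without a tuning parameter.

\appendices
\section{Proofs of Lemmas~\ref{lem:tail}, \ref{lem:sample} and
\ref{lem:sym}}\label{app:tools}
\emph{Lemma~\ref{lem:tail}.} Part (a) is the two-dimensional case of
\cite[Theorem~1]{NT}. For (b) we use Cram\'er's theorem in Feller's
form~\cite{Feller43}: if $\Sigma$ is a sum of independent centered real
variables, each bounded by $\beta$, with total variance one, then the ratio of
$\PP(\Sigma>x)$ to the standard normal tail tends to one as
$\beta x^3\to0$ with $x\ge1$. Let $Z=v^Hb/\|v\|_2$, $\Sigma=\sqrt2\Real Z$ and
$x=\sqrt2t$. Here $\beta x^3\le CL^2/\sqrt N\to0$, so
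$\PP(\Real Z>t)\ge ce^{-t^2}/t$. On the other hand, by rotation invariance,
\[
\PP(\Real Z>t)=\frac1\pi\E\arctan\frac{\sqrt{(|Z|^2-t^2)_+}}t
\le\frac{\big(\PP(|Z|>t)\;\E(|Z|^2-t^2)_+\big)^{1/2}}{\pi t}.
\]
Part (a) gives $\E(|Z|^2-t^2)_+\le397e^{-t^2}$, and (b) follows.

\emph{Lemma~\ref{lem:sample}.} Add one more independent column, and let $v^*$
be the solution with all $M+1$ constraints. Consider the points of $U$ that
have a larger objective than $v^*$, or the same objective and a smaller norm.
They form a convex set that misses the intersection of the constraints. By
Helly's theorem in $\mathbb R^{2N}$, it already misses the intersection of at
most $2N$ of them. Deleting any other constraint leaves the solution
unchanged. Hence there are at most $2N$ indices $k$ for which the solution
computed without constraint $k$ violates it. By exchangeability,
$(M+1)\E\,p(\hat v)\le2N$.

\emph{Lemma~\ref{lem:sym}.} Introduce an independent copy of the $X_i$ and
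independent random signs $\xi_i$, and split $F$ into two halves. This bounds
the left side by $\E\sup_h[F(h)+2\eta\sum_i\xi_i|X_i(h)|]$. We replace the
terms one at a time, conditioning on everything else and collecting the other
terms in a function $G$. Since $|w|=\frac\pi2\E|\Real\zeta_i'w|$,
\begin{align*}
\E_{\xi_i}\sup_h\big[G(h)+2\eta\xi_i|X_i(h)|\big]
&\le\tfrac12\sup_{h,h'}\big[G(h)+G(h')+2\eta|X_i(h-h')|\big]\\
&\le\tfrac12\E_{\zeta_i'}\sup_{h,h'}
\big[G(h)+G(h')+\pi\eta|\Real\zeta_i'X_i(h-h')|\big].
\end{align*}
The absolute value can be dropped by the symmetry between $h$ and $h'$. The
last expression then equals
$\E_{\zeta_i'}\sup_h[G(h)+\pi\eta\Real\zeta_i'X_i(h)]$.

\section{Proof of Equation \eqref{eq:cost} for Fourier Grids}\label{app:cost}
We solve a version of the problem with a continuum of atoms and then sample
its solution, as in Maurey's empirical method~\cite{Pisier}. Let
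$\tau=\theta(\ell)$, $u=u^\ell$ and $\ell_0=L-5\log L$. For $H>0$, let $g$
range over the measurable complex functions on the $N$-torus with $|g|\le H$.
This set is convex and weakly compact in $L^2$, so the minimax theorem gives
\[
V:=\min_g\big\{\|\tau u-\E\,b\,g(b)\|_1+\sqrt N\,\E|g(b)|\big\}
=\max_{\|v\|_\infty\le1}\big\{\tau\Real v^Hu-H\,\E(|v^Hb|-\sqrt N)_+\big\}.
\]
If $\|v\|_2^2\ge N/\ell_0$, then Lemma~\ref{lem:tail}(b) with
$t=(1+1/L)\sqrt{\ell_0}$ shows that
$\E(|v^Hb|-\sqrt N)_+\ge c_1\sqrt Ne^{-\ell_0}/L$. Take
$H=\tau\sqrt NLe^{\ell_0}/c_1$. The maximand is then nonpositive for all such
$v$. For the other $v$ we use $2\Real v^Hu\le\|u\|_2^2+\|v\|_2^2$, and
conclude that
\[
V\le\tfrac12\tau\big(\|u\|_2^2+N/\ell_0\big)\le\tau N .
\]
An optimal $g$ thus has $\E|g|\le\tau\sqrt N$, and so
$\E|g|^2/K\le H\tau\sqrt N/K\le C\tau^2L^{-4}$.

Put $h_k=g(b_k)/K$. By pairwise independence, $\|h\|_1$ and each entry of
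$Bh$ have standard deviation at most $C\tau/L^2$. Therefore
\[
J(h)\le\|\rho-\tau u\|_1+V+O_P(\tau N/L^2).
\]
The vector $\rho-\tau u$ is nonnegative and vanishes wherever $u_n<1$, so
$\|\rho-\tau u\|_1=\rho^Tu-\tau\|u\|_2^2$. It follows that
\[
\min J\le\rho^Tu+\tfrac12\tau\big(N/\ell_0-\|u\|_2^2\big)+O_P(\tau N/L^2).
\]
With \eqref{eq:near} and \eqref{eq:unorm}, this is \eqref{eq:cost} for
$\Lambda=\log L$.

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
Let $z_k=v^Tb_k/\sqrt N$, $d_k=1+L(1-|z_k|)_+$ and $e_k=L(|z_k|-1)_+$. By
Lemma~\ref{lem:tail}(a), $\PP(d_k\le1+x)\le397e^{-L+2x}$ for $x\ge0$. This and
\eqref{eq:excess} give
\begin{equation}\label{eq:de}
\E\sum_ke^{-3d_k}\le CN,\qquad \E\sum_ke_k^2\le CN .
\end{equation}
For a given $h$, write
\[
X=\|h\|_2,\quad Y=\frac{\|h\|_1}{\sqrt N},\quad
W=\frac1{\sqrt N}\sum_kd_k|h_k|,\quad G=\frac LN\Gamma(h)_+ .
\]
Since $L(1-|z_k|)=d_k-1-e_k$, the definition of $\Gamma$ and \eqref{eq:de}
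imply
\begin{equation}\label{eq:W}
\frac L{2\lambda N}\|Dh\|_1+W\le Y+G+O_P(1)X .
\end{equation}
We will prove the following weighted inequality of Kashin type (compare
\cite[Chapter~10]{FR}):
\begin{equation}\label{eq:kashin}
X\le O_P\Big(\frac1{\sqrt N}\sum_k\sqrt{d_k}\,|h_k|+\frac{\|Dh\|_1}N\Big).
\end{equation}
This suffices. The first term in the bracket is at most $\sqrt{YW}$, and
$\lambda/L\to0$. So \eqref{eq:W} and \eqref{eq:kashin} give
$X\le O_P(Y+G+\sqrt{XY})+o_P(1)X$, that is, $X\le O_P(Y+G)$.

To prove \eqref{eq:kashin}, condition on the unpaired entries of $B$ and on
all the unordered pairs $\{B_{n_ik},B_{n_i'k}\}$. Denote the conditional
expectation by $\E'$. Because $v_{n_i}=v_{n_i'}$, this conditioning fixes
every $d_k$. It fixes each $D_{ik}$ up to a sign, and these signs are
independent and uniform.

We have $|D_{ik}|\le2$ and $\E|D_{ik}|^2=2$. By Hoeffding's inequality and a
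union bound, w.h.p.\ $\sum_i|D_{ik}|^2\ge m$ for all $k$. On this event,
Khintchine's inequality gives, for $\|h\|_2=1$,
\[
\E'\|Dh\|_1\ge c\sum_i\Big(\sum_k|D_{ik}|^2|h_k|^2\Big)^{1/2}
\ge\frac c2\sum_{i,k}|D_{ik}|^2|h_k|^2\ge c_0N .
\]
Let $\mathcal H_\kappa=\{h:\|h\|_2=1,\ \sum_k\sqrt{d_k}|h_k|\le\kappa\sqrt N\}$
and $g_k=\sum_i\zeta_i'D_{ik}$, with $\zeta'$ an independent Steinhaus vector.
For $M^2\ge12$, Lemma~\ref{lem:tail}(a) and $d_k\ge1$ give
\[
\E'\big(|g_k|-M\sqrt{Nd_k}\big)_+^2\le CNe^{-M^2d_k/2}
\le CNe^{-M^2/4}e^{-3d_k}.
\]
Apply Lemma~\ref{lem:sym} to the rows of $D$, and split each $|g_k|$ at the
level $M\sqrt{Nd_k}$. If $\mathcal H_\kappa$ is not empty, we obtain
\[
\E'\sup_{h\in\mathcal H_\kappa}\big(\E'\|Dh\|_1-\|Dh\|_1\big)_+
\le\pi\,\E'\sup_{h\in\mathcal H_\kappa}\sum_k|g_k||h_k|
\le\pi M\kappa N+Ce^{-M^2/8}\Big(N\sum_ke^{-3d_k}\Big)^{1/2},
\]
where the positive part is handled by adjoining $h=0$. Given $\delta>0$,
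choose $M$ large and then $\kappa$ small. By \eqref{eq:de} and Markov's
inequality, with probability at least $1-\delta$ we have
$\|Dh\|_1\ge c_0N/2$ on all of $\mathcal H_\kappa$. Every other unit vector
has $\sum_k\sqrt{d_k}|h_k|>\kappa\sqrt N$. By homogeneity, \eqref{eq:kashin}
follows.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Let $z_k=v^Tb_k/\sqrt N$ and $M=\lceil NL^{-8}\rceil$. By
Lemma~\ref{lem:tail}(a), the set $I=\{k:|z_k|>1\}$ has expected size at most
$397NL^{-12}$. Hence $\PP(|I|>M)\le397L^{-4}$.

The restricted isometry theorem for bounded orthonormal systems
\cite[Theorem~12.31]{FR} implies the following. If $N\ge CM\log^4K$, then with
probability at least $1-1/K$ every submatrix of at most $2M$ columns of $A$
has operator norm at most $\sqrt{2N}$. The condition holds here, and we fix
sampling times with this property.

Let $e_k=z_k(1-1/|z_k|)_+$, which is an odd $1$-Lipschitz function of $z_k$,
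and let $\phi(t)=\sum_ke_ke^{-j\omega_kt}$. Regard these as functions of the
noise phases $\zeta$, and let $\Omega$ be the symmetric set of phases for
which $|I|\le M$. For $\zeta,\tilde\zeta\in\Omega$, with tildes marking the
quantities that belong to $\tilde\zeta$,
\[
|\phi(t)-\tilde\phi(t)|\le\sum_{k\in I\cup\tilde I}|z_k-\tilde z_k|
\le2\sqrt M\,\|\zeta-\tilde\zeta\|_2 .
\]
Extend the real and imaginary parts of $\phi(t)$ from $\Omega$ to the torus
with the same Lipschitz constant, and take the odd parts of the extensions.
They agree with the original functions on $\Omega$ and have mean zero. A
Steinhaus vector is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian
vector, so Gaussian concentration gives
\[
\PP(|\phi(t)|>x,\ \zeta\in\Omega)\le4e^{-cx^2/M}.
\]
By Bernstein's inequality for trigonometric polynomials, $\sup_t|\phi(t)|$ is
at most twice its maximum over $20K^3$ equispaced points. Hence, outside a
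further event of probability $1/K$,
\[
\sup_t|\phi(t)|\le C\sqrt{M\log K}\le\sqrt NL^{-3}.
\]
The lemma now follows from $|z_k-e_k|\le1$ and the identity
\[
\frac{v^TBh}{\sqrt N}=\sum_k(z_k-e_k)h_k+\frac1T\int_0^T\phi(t)f_h(t)\,dt .
\]

\end{document}
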